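\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\X}{\mathring{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\init}{\mathrm{init}}
\newcommand{\inc}{\mathrm{inc}}
\newcommand{\sv}{\mathrm{sv}}
\newcommand{\med}{\mathrm{med}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\sg}[1]{\|#1\|_{\psi_2}}

\begin{document}

\title{Column Space Recovery on a Budget:\\ A Short Proof for Random or Active Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the guarantees of Kim and Bayati for recovering the column space of a noisy low rank matrix by alternating minimization, from as few as $r+1$ entries per column. We treat each update as a linear regression whose population solution already spans the true column space. The only concentration result needed is the scalar Bernstein inequality. The sample sizes improve by logarithmic factors, incoherence is not assumed, and under active sampling one update suffices. The original proof uses two conditions that its theorems do not list. We state them, show that the printed theorem is false if either is dropped, and show that a small change to the algorithm removes each of them.
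\end{abstract}

\section{Introduction}

A recommendation system with a fixed catalogue sees a matrix with $N$ rows and a growing number of columns, one per customer, and can query only a few entries of each column. Kim and Bayati \cite{KB} asked whether the column space of such a matrix can be learned when the matrix has rank $r$ up to Gaussian noise. Their algorithm starts from a spectral estimate and then alternates between two least squares problems on fresh blocks of columns. Their main results (Theorems 4.2 and 4.3 of \cite{KB}) bound the number of columns needed to reach accuracy $\epsilon$ when some entries are chosen actively. Companion results treat uniformly random sampling.

The proof in \cite{KB} compares the algorithm with a noisy power method. It tracks both singular subspaces and the coherence of one of them, through fourteen lemmas. It also imports a covariance estimation theorem, a smoothed analysis of QR factorization, and matrix concentration inequalities.

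In this work, we replace that argument by one observation. If a column of the data is regressed on a feature vector that is independent of the column's noise, then the population coefficient matrix has its columns in the true subspace, \emph{however inaccurate the features are}. What remains is the sampling error of ordinary least squares, which we bound entry by entry. The proof has four lemmas, all proved here.

The same computation shows that the printed theorems need a correction. An entry used in both regressions must carry independent noise in each, and the blocks combined by the algorithm's median step must estimate the same matrix. The proof in \cite{KB} takes both for granted, and we give a counterexample for each. So the literal statement cannot be proved. With the accuracy, confidence and sample sizes of \cite{KB} or better, we prove:
\begin{itemize}
\item the theorems for the original algorithm, under these two conditions;
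\item the theorems under neither condition, if the algorithm omits its median and smoothing steps and uses the noise variance to split each reading in two;
\item a bound for the original algorithm when readings are reused, with an explicit bias term.
\end{itemize}

\subsection{Related Works}

There are two established ways to analyze this problem. The first views alternating minimization as a perturbed power method. It is due to Jain, Netrapalli and Sanghavi \cite{JNS} and Hardt \cite{Hardt}, and it is the route of \cite{KB}. We know of no other proof of the theorems of \cite{KB}.

The second estimates the second moment matrix of the columns \cite{Lounici,Cai,Cao,Zhang}. These works study other estimators. Here, as in \cite{KB}, that approach supplies only the starting point.

Our ingredients are classical. Comparing least squares with its population solution in whitened coordinates is the standard random design analysis; see Hsu, Kakade and Zhang \cite{HKZ}. Using an independent second measurement against errors in the regressors is a basic device for measurement error models \cite{Fuller}. The noiseless case of our active sampling argument is the identity behind skeleton decompositions \cite{GTZ}. The row selection bound is due to de Hoog and Mattheij \cite{dHM}, and we include the known maximal volume proof. Our bound for the median shortens an argument in \cite{Hardt,KB}. The initialization uses the Davis--Kahan argument \cite{DK}, and the splitting of a Gaussian reading is data fission \cite{LDWR}.

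\subsection{Organization}
Sections \ref{sec:background} and \ref{sec:alg} describe the model and the algorithm. Section \ref{sec:results} states the results, Section \ref{sec:ideas} explains the argument, and Section \ref{sec:conclusion} concludes. The complete proof is in Appendices \ref{app:main} and \ref{app:helpful}. The counterexamples, which the proof does not use, are in Appendix \ref{app:counter}.

\section{Background}
\label{sec:background}

\textbf{Notation} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\smin$ for the $r$-th singular value. For $S\subset[N]$, $P_S$ is the projection onto the coordinates in $S$. For $X,U\in\R^{N\times r}$ with orthonormal columns,
\[
\sin\theta(X,U)=\|(I-XX^T)U\|=\|(I-UU^T)X\|.
\]
The symbol $\lesssim$ hides an absolute constant. For a set $J$ of columns, $\E_J[f]=|J|^{-1}\sum_{m\in J}\E f_m$.

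For a real random variable, $\sg{f}=\inf\{t>0:\E e^{f^2/t^2}\le2\}$. Thus $\E f^2\le\sg{f}^2$ and $\Pr[f^2>t\sg{f}^2]\le2e^{-t}$. For a random vector we take the supremum of this norm over unit directions. A standard Gaussian vector has norm at most $2$. If a matrix $B$ is independent of $x$ and $\|B\|\le b$, then $\sg{Bx}\le b\sg{x}$, by conditioning on $B$.

\subsection{Assumptions}

The following are Assumptions 2.1, 2.4 and 2.5 of \cite{KB}, without the parts we do not need.

\begin{assumption}[Low rank plus Gaussian noise]
\label{as:model}
The columns are $y_m=\X w_m+z_m$, where $\X\in\R^{N\times r}$ has rank $r$, and the $z_m$ are i.i.d.\ $\N(0,\sigma_Z^2I_N)$ and independent of the $w_m$.
\end{assumption}

Let $U$ be an orthonormal basis of the column space of $\X$. Let $\sigma_1$ and $\sigma_r$ be the extreme singular values of $\X$, and let $\kappa=\sigma_1/\sigma_r$.

\begin{assumption}[Sub-Gaussian coefficients]
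\label{as:subg}
The $w_m$ are independent and $\sg{w_m}\le2$. For some $c_1\in(0,1]$, we have $\E\langle w_m,x\rangle^2\ge c_1\sg{\langle w_m,x\rangle}^2$ for all $m$ and $x$.
\end{assumption}

\begin{assumption}[Growth of singular values]
\label{as:sv}
For each block $J$ of at least $C_\sv$ consecutive columns, the matrix $(\X w_m)_{m\in J}$ has $\smin\ge\frac34\sigma_r\sqrt{|J|}$ with probability at least $1-|J|^{-2}$.
\end{assumption}

The last assumption is written in \cite{KB} for initial blocks and applied there to every block. We use only its consequence, for $|J|\ge\max\{3,C_\sv\}$, that
\begin{equation}
\label{eq:signal}
\E_J[\X ww^T\X^T]\succeq\tfrac9{16}\cdot\tfrac89\,\sigma_r^2UU^T=\tfrac12\sigma_r^2UU^T.
\end{equation}
All block sizes are at least $\max\{N,C_\sv\}$, as in the proofs of Lemmas B.5 and C.3 of \cite{KB}.

\paragraph{Two conditions used in the original proof}
The algorithm samples each column twice, and the two samples may overlap. We write $y_m$ for the column read by the first sample and $y_m'=\X w_m+z_m'$ for the column read by the second.
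\begin{itemize}
\item[(R)] \emph{Independent readings.} The $z_m'$ are independent copies of the $z_m$. That is, an entry that is charged to the budget twice is measured twice. The alternative, $z_m'=z_m$, will be called \emph{reuse}.
\item[(E)] \emph{Equal second moments.} The matrix $\E w_mw_m^T$ does not depend on $m$, as for i.i.d.\ columns.
\end{itemize}
The proof of Lemma C.3 of \cite{KB} treats the noise in the second regression as independent of the result of the first, which is (R). The proof of Lemma B.4 there treats estimates from different sets of columns as perturbations of one matrix, which is what (E) provides.

\section{Algorithms}
\label{sec:alg}

We restate the algorithm of \cite{KB}. The budget per column is $k=k_1+k_2\le N$, with $k_1\ge r$ and $k_2\ge1$.

\paragraph{Initialization (\textsc{ScaledPCA})}
In each of the first $M_\init$ columns, observe a uniformly random $k$-subset $S_m$. Let $\pi_{ij}=\Pr[i,j\in S_m]$. Return the top $r$ eigenvectors of the matrix\footnote{This is the unbiased estimator described and analyzed in \cite{KB}. The pseudocode there prints $N^2$ for $N(N-1)$ in the off-diagonal weights, and QR for the eigendecomposition.}
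\[
\hat C_{ij}=\frac1{\pi_{ij}M_\init}\sum_{m\le M_\init}\mathbf 1\{i,j\in S_m\}\,y_{im}y_{jm}.
\]

\paragraph{Update of size $M$ (\textsc{Sample} and \textsc{MedianLS})}
Let $X$ be the current orthonormal estimate and $L=C^\med\lceil\log M\rceil$, where $C^\med$ is an absolute positive integer. Take $L$ new blocks $J_1,\dots,J_L$ of $M$ columns each.
\begin{enumerate}
\item For each new column $m$, choose a $k_1$-subset $S_m$. Under \emph{active sampling} it maximizes $\smin(P_SX)$, with ties broken by a fixed rule. Under \emph{random sampling} it is uniform. Independently, choose a uniform $k_2$-subset $S_m'$.
\item Let $v_m\in\R^r$ minimize $\|P_{S_m}(y_m-Xv)\|$, and let $V$ be the $LM\times r$ matrix with rows $v_m^T$.
\item (\textsc{SmoothQR}) Compute the QR factorization $V=\hat WR$, and let $\hat w_m^T$ be the rows of $\hat W$. If the coherence $\frac{LM}r\max_m\|\hat w_m\|^2$ exceeds $C_\inc\log M$, add noise to $V$ and retry as in \cite{Hardt}.
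\item For each $i\le L$, let $\tilde X^{(i)}\in\R^{N\times r}$ minimize $\sum_{m\in J_i}\|P_{S_m'}(y_m'-\tilde X^{(i)}\hat w_m)\|^2$.
\item Return an orthonormal basis $X^+$ for the columns of the entrywise median $\tilde X$ of the $\tilde X^{(i)}$.
\end{enumerate}
We take $C_\inc\ge48/c_1$. The constant $C_\inc$ of \cite{KB} is an upper bound that may be enlarged, and Lemma D.2 there also needs it to be large. With high probability the first attempt in step 3 will be accepted, so the details of retrying do not matter.

\textsc{ColumnSpaceEstimate} initializes and then makes $s\ge1$ updates of size $M$. \textsc{DoubleColumnSpaceEstimate} initializes, makes $s_1$ updates of size $M_1$, and ends with one update of size $M_2$.

\paragraph{Removing the two conditions}
The \emph{plain update} takes $L=1$ and never retries in step 3. It does not need (E). \emph{Noise splitting} draws $\zeta_m\sim\N(0,\sigma_Z^2I)$ and uses $y_m+\zeta_m$ in step 2 and $y_m-\zeta_m$ in step 4. The noises $z_m\pm\zeta_m$ are jointly Gaussian and uncorrelated. So (R) holds with variance $2\sigma_Z^2$, although each entry is measured only once. This variant needs $\sigma_Z$ as an input.

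\section{Theoretical Results}
\label{sec:results}

\paragraph{Parameters} As in \cite{KB}, put
\[
q=\frac{k_1-r+1}{r(N-k_1)+k_1-r+1},\qquad \sigma_*=\min_{|S|=k_1}\smin(P_SU).
\]
Let $\gamma=\sqrt q$ for active sampling and $\gamma=\sigma_*/2$ for random sampling. Define
\[
\nu=\frac{\sigma_Z\sqrt{k_1}}{\sigma_1\sqrt r},\qquad
\Gamma_0=\frac{\kappa^6r^2N^2}{k^2\gamma^2},\qquad
\Gamma=\frac{\kappa^6r^3N}{k_2\gamma^2}.
\]
The two noise regimes of \cite{KB} are $\nu\le\epsilon$ and $\nu\ge\epsilon$. Their Assumptions 4.1 and 4.5 both take the following form.

\begin{assumption}[Size of noise]
\label{as:noise}
$\sigma_Z\le\gamma\sigma_r/(48\sqrt{k_1})$.
\end{assumption}

Assumptions \ref{as:model}--\ref{as:sv} and \ref{as:noise} are in force throughout, and $C$ is a large absolute constant. \emph{In every theorem below, (E) may be omitted if plain updates are used, and (R) may be omitted if noise splitting is used.}

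\subsection{Active Sampling}

\begin{theorem}[Active sampling, for small $\sigma_Z/\epsilon$]
\label{thm:small}
Suppose that (R) and (E) hold, that $\nu\le\epsilon$, and that
\[
M_\init\ge C\,\Gamma_0\log M_\init,\qquad M\ge C\,\Gamma\log M.
\]
For any $s\ge1$, \textsc{ColumnSpaceEstimate} with active sampling returns $\hat X$ with $\sin\theta(\hat X,U)\le\epsilon$, with probability at least $1-2M_\init^{-2}-sM^{-2}$.
\end{theorem}

\begin{theorem}[Active sampling, for large $\sigma_Z/\epsilon$]
\label{thm:large}
Suppose that (R) and (E) hold, that $0<\epsilon\le\nu$, and that
\[
M_\init\ge C\,\Gamma_0\log M_\init,\qquad M_1\ge C\,\Gamma\log M_1,\qquad M_2\ge C\,\Gamma\,(\nu/\epsilon)^2\log M_2.
\]
For any $s_1\ge0$, \textsc{DoubleColumnSpaceEstimate} with active sampling returns $\hat X$ with $\sin\theta(\hat X,U)\le\epsilon$, with probability at least $1-2M_\init^{-2}-s_1M_1^{-2}-M_2^{-2}$.
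\end{theorem}

\paragraph{Comparison with the original statements}
Since
\[
\Gamma\,(\nu/\epsilon)^2=\frac{r^2\sigma_Z^2\sigma_1^4Nk_1}{\sigma_r^6k_2q\epsilon^2},
\]
these are the sample sizes of Theorems 4.2 and 4.3 of \cite{KB}, with $(\log M_\init)^3$ and $(\log M)^2$ lowered to single logarithms.\footnote{Theorem 4.3 of \cite{KB} does not list the sub-Gaussian assumption, but its proof invokes their Theorem 4.2, which does.} We do not need their incoherence assumption, their lower bounds on $s$ and $s_1$, the condition $k_1\le N/2$, the additive term $\log(1/\epsilon)$, or the restriction $Me^{-C^{(Q)}M}\le\sigma_r\epsilon\le1$. In particular, with $s=1$ the number of columns in Theorem \ref{thm:small} does not depend on $\epsilon$.

\begin{theorem}[Active sampling, with reuse]
\label{thm:reuse}
If readings are reused instead of satisfying (R), Theorems \ref{thm:small} and \ref{thm:large} hold with the conclusion
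\[
\sin\theta(\hat X,U)\le\frac\epsilon2+\frac{4\sigma_Z^2}{\sqrt q\,\sigma_r^2}.
\]
In particular, the conclusion of Theorem \ref{thm:small} is unchanged if $\sigma_Z=0$ or $\kappa\le6k_1/\sqrt r$.
\end{theorem}

\begin{proposition}[Neither condition can be dropped]
\label{prop:counter}
For the unmodified algorithm:
\begin{enumerate}
\item[(a)] with reuse, Theorems 4.2 and 4.3 of \cite{KB} are false, even for i.i.d.\ columns;
\item[(b)] without (E), Theorem 4.2 of \cite{KB} is false, even under (R).
\end{enumerate}
\end{proposition}

\subsection{Uniformly random sampling}

Here we assume $\sigma_*>0$, which is the $k_1$-isomeric condition of \cite{KB}.

\begin{theorem}[Random sampling]
\label{thm:random}
Theorems \ref{thm:small} and \ref{thm:large} hold for random sampling, provided that, respectively,
\[
s\ge\log\frac{\sigma_*}{48\kappa\sqrt r\,\epsilon}
\qquad\text{and}\qquad
s_1\ge\log\frac{\sigma_r\sigma_*}{48\sigma_Z\sqrt{k_1}}.
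\]
\end{theorem}

This covers Theorems A.1 and A.2 of \cite{KB}.\footnote{We follow their proofs on two points. The bound on $s$ printed in Theorem A.1 omits $\sigma_1$ from the denominator, and so is not scale invariant. Theorem A.2 cites the noise assumption for active sampling instead of the one for random sampling.}

\section{Ideas of the Proof}
\label{sec:ideas}

Step 4 regresses each coordinate of $y'=\X w+z'$ on the feature vector $v$, up to a change of basis. Under (R), the population coefficient matrix is
\[
T=\E[y'v^T]\,\E[vv^T]^{-1}=\X\;\E[wv^T]\,\E[vv^T]^{-1}.
\]
Its columns lie in the column space of $\X$. So we never need to estimate the row space or to follow an angle from one half-step to the next. The current estimate $X$ only has to keep $T$ well conditioned and the residual $y'-Tv$ small.

Under active sampling, all columns in an update use the same rows, so $v=Ky$ for one fixed matrix $K$. Without noise, $y=U(KU)^{-1}v$ exactly, and one regression recovers the subspace. With noise, the residual is proportional to $\sigma_Z$ and has no term proportional to the error of $X$. The main theorems therefore need no contraction argument. Under random sampling, $K$ varies from column to column. This adds a residual proportional to the current error, which gives geometric convergence.

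Finally, the update tolerates a starting error $\sqrt r$ times larger than in \cite{KB}. This slack lets us replace the operator norm by the Frobenius norm in the initialization, so that scalar concentration suffices there too.

\section{Conclusion}
\label{sec:conclusion}

Column space recovery on a fixed budget follows from the normal equations and Bernstein's inequality. Alternating minimization needs neither smoothing nor a median in this model, and under active sampling it needs only one update. It does need the noise in its two regressions to be decoupled: otherwise it can converge to the wrong subspace.

\appendix

\section{Main Proofs}
\label{app:main}

We use two facts proved in Appendix \ref{app:helpful}: a bound for subsampled averages (Lemma \ref{lem:avg}), and the inequalities $N\gamma^2\le k_1$ and $\smin(P_{S_m}X)\ge\gamma$ (Lemma \ref{lem:rows}). In particular $\gamma\le1$.

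\subsection{Initialization}

\begin{lemma}
\label{lem:init}
If $M_\init\ge C\Gamma_0\log M_\init$, then with probability at least $1-2M_\init^{-2}$ the initial estimate satisfies $\sin\theta(X,U)\le\gamma/(100\kappa)$.
\end{lemma}

\begin{proof}
We have $\sg{y_{im}}\le\alpha_i:=2\|\X_i\|+2\sigma_Z$, where $\X_i$ is the $i$-th row of $\X$. Assumption \ref{as:noise} and $N\gamma^2\le k_1$ give $N\sigma_Z^2\le\sigma_r^2$, so $\sum_i\alpha_i^2\le16r\sigma_1^2$. Also $\pi_{ij}\ge k^2/(2N^2)$, because $k\ge2$. Apply Lemma \ref{lem:avg} to each of the $N^2\le M_\init^2$ entries of $\hat C$. With the stated probability,
\[
\Delta:=\|\hat C-\E\hat C\|_F\lesssim r\sigma_1^2\,\frac Nk\sqrt{\frac{\log M_\init}{M_\init}}\le\frac{\gamma\sigma_r^2}{\sqrt C\,\kappa}.
\]
By \eqref{eq:signal}, $\E\hat C=A+\sigma_Z^2I$, where $A$ has the same range as $U$ and $A\succeq\frac12\sigma_r^2UU^T$. Write $(\hat C-\sigma_Z^2I)X=X\Lambda$ with $\Lambda$ diagonal. Weyl's inequality gives $\Lambda\succeq(\frac12\sigma_r^2-\Delta)I$. Since
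\[
(I-UU^T)X\Lambda=(I-UU^T)(\hat C-\E\hat C)X,
\]
we get $\sin\theta(X,U)\le\Delta/(\frac12\sigma_r^2-\Delta)$. This is at most $\gamma/(100\kappa)$ for large $C$.
\end{proof}

\subsection{One update}

Two indicators let us treat all cases together. Let $\chi=0$ for active sampling and $\chi=1$ for random sampling. Let $\tau=1$ for reuse, and $\tau=0$ under (R) or noise splitting. Put
\[
\delta_*=\frac{\gamma}{100\kappa^\chi},\qquad\beta=\frac{\sigma_Z^2}{\gamma\sigma_r^2}.
\]

\begin{lemma}
\label{lem:update}
There is an absolute constant $C_0$ such that the following holds for all large $C$. Assume (E), or use the plain update. Fix $X$ with $\delta:=\sin\theta(X,U)\le\delta_*$, and let $M\ge C\Gamma\log M$. With probability at least $1-M^{-2}$,
\begin{equation}
\label{eq:update}
\sin\theta(X^+,U)\le a(M)\,(\chi\delta+\nu)+4\tau\beta,
\qquad\text{where}\quad a(M)=C_0\sqrt{\frac{\Gamma\log M}{rM}}.
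\end{equation}
\end{lemma}

\begin{proof}
Let $y_m,y_m'$ be the columns that the two regressions receive, and let $z_m,z_m'$ be their noises. These have variance $\sigma^2$ per entry, where $\sigma=\sigma_Z$, or $\sigma=\sqrt2\sigma_Z$ under noise splitting. In all cases $\sigma\le\gamma\sigma_r/32$ and $\E z_m'z_m^T=\tau\sigma^2I$.

\medskip\noindent\emph{Step 1: the population regression.}
We have $v_m=K_my_m$ with $K_m=(X^TP_{S_m}X)^{-1}X^TP_{S_m}$. The $K_m$ are i.i.d.\ and independent of the new data. They satisfy $K_mX=I$, and $\|K_m\|\le1/\gamma$ by Lemma \ref{lem:rows}. Their mean $K$ has the same two properties. Under active sampling $K_m=K$.

Since $KU=X^TU+K(I-XX^T)U$ and $\delta\le\gamma/100$, the singular values of $KU$ lie in $[0.9,1.1]$. Define
\[
T_0=U(KU)^{-1},\qquad b_m=K\X w_m,\qquad d_m=(K_m-K)\X w_m+K_mz_m.
\]
As $T_0K\X=\X$, we have
\begin{equation}
\label{eq:model}
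v_m=b_m+d_m,\qquad y_m'=T_0b_m+z_m'.
\end{equation}
Because $(K_m-K)X=0$, we may replace $\X$ in $d_m$ by $(I-XX^T)\X$, which has norm at most $\delta\sigma_1$. Hence
\[
\sg{d_m}\le\eta:=\frac{4\chi\delta\sigma_1+2\sigma}\gamma\le\frac{\sigma_r}9.
\]

Fix a block $J=J_i$, and let $G,G_b,G_d$ be $\E_J[vv^T],\E_J[bb^T],\E_J[dd^T]$. Since $\E[d_m\mid w_m]=0$, we have $G=G_b+G_d$. By \eqref{eq:signal}, $G_b\succeq\frac12(0.9)^2\sigma_r^2I$. Therefore
\[
\|G^{-1}\|\le3/\sigma_r^2,\qquad\|G_dG^{-1}\|\le3\eta^2/\sigma_r^2\le1/27.
\]
By \eqref{eq:model}, the population coefficient matrix is
\begin{equation}
\label{eq:T}
T:=\E_J[y'v^T]\,G^{-1}=T_*+\tau\sigma^2K^TG^{-1},\qquad T_*:=T_0(I-G_dG^{-1}).
\end{equation}
Thus $T_*$ has the same column space as $U$, and
\begin{equation}
\label{eq:Tstar}
\smin(T_*)\ge\frac{26}{27}\cdot\frac1{1.1}\ge\frac34,\qquad\|T-T_*\|\le3\tau\beta.
\end{equation}

\medskip\noindent\emph{Step 2: the sampling error.}
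Let $u_m=G^{-1/2}v_m$ and $\rho_m=y_m'-Tv_m$. Then $\E_J[uu^T]=I$ and $\E_J[\rho u^T]=0$. Also $\sg{u_m}\le\sqrt3\,(2.2\sigma_1+\eta)/\sigma_r\le5\kappa$.

To bound $\rho_m$, put $f_m=y_m'-T_0v_m=z_m'-T_0d_m$. Its $n$-th coordinate has $\psi_2$-norm at most $\phi_n:=2\sigma+\eta\|(T_0)_n\|$, where $(T_0)_n$ is the $n$-th row. The definition of $T$ gives $\rho_m=f_m-\E_J[fu^T]u_m$. By Cauchy--Schwarz, row $n$ of $\E_J[fu^T]$ has norm at most $\phi_n$. Hence $\sg{\rho_{nm}}\le6\kappa\phi_n$. Using $N\gamma^2\le k_1$ and $r\le k_1$,
\begin{equation}
\label{eq:phi}
\Big(\sum_n\phi_n^2\Big)^{1/2}\lesssim\sigma\sqrt N+\eta\sqrt r\lesssim\frac{\sigma_1\sqrt r}\gamma(\chi\delta+\nu).
\end{equation}

Let $\xi_{nm}=\mathbf 1\{n\in S_m'\}$. It has mean $p=k_2/N$ and is independent of $(u_m,\rho_m)$. Define
\[
H_n=\frac1{pM}\sum_{m\in J}\xi_{nm}u_mu_m^T,\qquad
g_n=\frac1{pM}\sum_{m\in J}\xi_{nm}\rho_{nm}u_m,\qquad
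\lambda=\sqrt{\frac{\log M}{pM}}.
\]
Then $\E H_n=I$ and $\E g_n=0$. The hypothesis on $M$ says that $\lambda\le\gamma/(\sqrt C\kappa^3r^{3/2})$. Apply Lemma \ref{lem:avg} to every entry of every $H_n$ and $g_n$, in every block; we count the exceptional events in Step 5. For large $C$ this gives
\[
\|H_n-I\|\le275\,r\kappa^2\lambda\le\tfrac12,\qquad\|g_n\|\le330\sqrt r\,\kappa^2\lambda\phi_n.
\]
Let $F^{(i)}$ minimize $\sum_{m\in J}\|P_{S_m'}(y_m'-Fv_m)\|^2$ over $F$. The normal equations say that row $n$ of $(F^{(i)}-T)G^{1/2}$ is $(H_n^{-1}g_n)^T$. With \eqref{eq:phi},
\begin{equation}
\label{eq:block}
\|(F^{(i)}-T)G^{1/2}\|_F\lesssim\frac{r\kappa^2\sigma_1\lambda}\gamma(\chi\delta+\nu).
\end{equation}
For the plain update, set $F=F^{(1)}$ and go to Step 5.

\medskip\noindent\emph{Step 3: \textsc{SmoothQR} adds no noise.}
Under (E), the matrices $G$, $T$ and $T_*$ are the same for all blocks. Since $\sum_n\xi_{nm}=pN$, the average of the $H_n$ over all rows and blocks is $\frac1{LM}\sum_mu_mu_m^T$. As $R^TR=\sum_mv_mv_m^T$, it follows that
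\begin{equation}
\label{eq:R}
\tfrac12G\preceq\frac{R^TR}{LM}\preceq\tfrac32G.
\end{equation}
For a unit vector $x$, the variable $\langle G^{-1/2}b_m,x\rangle$ is a linear form in $w_m$. Its second moment is at most $1$, because $\E b_mb_m^T=G_b\preceq G$. Assumption \ref{as:subg} now gives $\sg{u_m}\le c_1^{-1/2}+\sqrt3/9\le2c_1^{-1/2}$. So each coordinate of each $u_m$ has square at most $24c_1^{-1}\log M$, except with probability $2M^{-6}$. When all these bounds hold, $\hat w_m=R^{-T}v_m$ satisfies, by \eqref{eq:R},
\[
\frac{LM}r\|\hat w_m\|^2\le\frac2r\|u_m\|^2\le\frac{48}{c_1}\log M.
\]
The first attempt is therefore accepted, and $\tilde X^{(i)}=F^{(i)}R^T$.

\medskip\noindent\emph{Step 4: the median costs a constant.}
Let $x$ be a median of $x_1,\dots,x_L$, and let $t\in\R$. At least half of the $x_i$ are at least as far from $t$ as $x$ is, so $(x-t)^2\le\frac2L\sum_i(x_i-t)^2$. Put $F=\tilde XR^{-T}$. Applying this inequality to each entry gives
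\[
\|(F-T)R^T\|_F^2\le2\max_i\|(F^{(i)}-T)R^T\|_F^2.
\]
By \eqref{eq:R}, $F$ satisfies \eqref{eq:block} as well, with an extra factor $\sqrt6$.

\medskip\noindent\emph{Step 5: the angle.}
We have $\|G^{-1/2}\|\le\sqrt3/\sigma_r$ and $r\kappa^3\lambda/\gamma=\sqrt{\Gamma\log M/(rM)}$. So for a suitable absolute $C_0$,
\begin{equation}
\label{eq:FT}
\|F-T\|\le\tfrac34a(M)(\chi\delta+\nu).
\end{equation}
By \eqref{eq:Tstar}, $\|F-T_*\|$ is at most $\frac34$ times the right side of \eqref{eq:update}. For large $C$ this is less than $\frac34$, so $F$ has rank $r$. Its column space is that of $X^+$. Hence
\[
\tfrac34\sin\theta(X^+,U)\le\|(I-X^+X^{+T})T_*\|=\|(I-X^+X^{+T})(T_*-F)\|\le\|T_*-F\|,
\]
which proves \eqref{eq:update}.

We excluded at most $LN(r^2+r)+LMr$ events, each of probability at most $2M^{-6}$. Since $N\le M$, and $Lr^2\le M$ for large $C$, their total probability is at most $6M^{-4}\le M^{-2}$.
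\end{proof}

\subsection{Proof of Main Results}

Choose $C$ so large that $M\ge C\Gamma\log M$ implies $a(M)\le1/(100\sqrt r)$. The condition on $M_2$ then implies both $M_2\ge C\Gamma\log M_2$ and $a(M_2)\le\epsilon/(100\nu)$.

Assumption \ref{as:noise} gives $\nu\le\gamma/(48\kappa)$ and $4\beta\le\gamma/576$. We use $\tau=1$ only when $\chi=0$. So the right side of \eqref{eq:update} is at most $\delta_*$ whenever $\delta\le\delta_*$. By Lemma \ref{lem:init}, the initial error is at most $\delta_*$. Each update uses new columns, so Lemma \ref{lem:update} applies conditionally on the past. By a union bound, \eqref{eq:update} holds at every update with the probability stated in the theorems.

\begin{proof}[Proof of Theorems \ref{thm:small}, \ref{thm:large} and \ref{thm:reuse}]
Here $\chi=0$. In either regime the last update has $a\nu\le\epsilon/100$, so $\sin\theta(\hat X,U)\le\epsilon/100+4\tau\beta$. For the last sentence of Theorem \ref{thm:reuse}, Assumption \ref{as:noise} and $\nu\le\epsilon$ give $4\beta\le\epsilon\kappa\sqrt r/(12k_1)$.
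\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
Here $\chi=1$, $\tau=0$ and $\delta_*=\sigma_*/(200\kappa)$. Let $\nu\le\epsilon$. Iterating \eqref{eq:update}, the error after $s\ge1$ updates is at most
\[
a(M)^s\delta_*+\frac\nu{99}\le\frac{e^{-s}\sigma_*}{200\kappa\sqrt r}+\frac\epsilon{99}\le\frac{48}{200}\epsilon+\frac\epsilon{99}\le\epsilon.
\]
Now let $\epsilon\le\nu$. The condition on $s_1$ is the condition on $s$ with $\nu$ in place of $\epsilon$, and it forces $s_1\ge1$ by Assumption \ref{as:noise}. So the error after $s_1$ updates is at most $\nu$. The last update reduces it to at most $2\nu\,a(M_2)\le\epsilon$.
\end{proof}

\section{Helpful Lemmas}
\label{app:helpful}

We use Bernstein's inequality in the following form \cite[Theorem 2.10]{BLM}. Let $A_1,\dots,A_M$ be independent real random variables with $\sum_m\E|A_m|^j\le\frac12j!\,D$ for all integers $j\ge2$. Then for $t>0$,
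\[
\Pr\Big[\Big|\sum_m(A_m-\E A_m)\Big|\ge\sqrt{2Dt}+t\Big]\le2e^{-t}.
\]

\begin{lemma}[Subsampled averages]
\label{lem:avg}
Let $(\xi_m,f_m,g_m)$, $m\le M$, be independent triples. Suppose that $\xi_m$ is Bernoulli$(\pi)$ and independent of $(f_m,g_m)$, that $\sg{f_m}\le\alpha$ and $\sg{g_m}\le\alpha'$, and that $\pi M\ge\log M$. With probability at least $1-2M^{-6}$,
\[
\Big|\frac1M\sum_m\Big(\frac{\xi_m}\pi f_mg_m-\E f_mg_m\Big)\Big|\le11\,\alpha\alpha'\sqrt{\frac{\log M}{\pi M}}.
\]
\end{lemma}

\begin{proof}
Rescale so that $\alpha=\alpha'=1$. Then $\E e^{|f_mg_m|}\le\frac12\E(e^{f_m^2}+e^{g_m^2})\le2$, so $\E|\xi_mf_mg_m|^j\le\pi j!$. Apply Bernstein's inequality with $D=2\pi M$ and $t=6\log M$. The deviation of the sum is at most $(2\sqrt6+6)\sqrt{\pi M\log M}$.
\end{proof}

\begin{lemma}[Selected rows; see \cite{dHM,KB}]
\label{lem:rows}
We have $N\gamma^2\le k_1$. If $X$ has orthonormal columns and $\sin\theta(X,U)\le\gamma$, then $\smin(P_{S_m}X)\ge\gamma$.
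\end{lemma}

\begin{proof}
\emph{Random sampling.} The first column of $P_SU$ has mean squared norm $k_1/N$ over uniform $S$, so $\sigma_*^2\le k_1/N$. For every $k_1$-subset $S$,
\begin{equation}
\label{eq:lip}
\smin(P_SX)\ge\smin(P_SXX^TU)\ge\smin(P_SU)-\sin\theta(X,U),
\end{equation}
and the right side is at least $\sigma_*-\gamma=\gamma$.

\emph{Active sampling.} The definition of $q$ gives $1/q\ge1+(N-k_1)/k_1=N/k_1$. Let $x_i^T$ be the rows of $X$. Choose a $k_1$-subset $S$ that maximizes the determinant of $B=\sum_{i\in S}x_ix_i^T$, and fix $j\notin S$. By Cauchy--Binet, the determinants for the $k_1+1$ subsets of $S\cup\{j\}$ of size $k_1$ sum to
\[
(k_1+1-r)\det(B+x_jx_j^T)=(k_1+1-r)(1+x_j^TB^{-1}x_j)\det B.
\]
Each of them is at most $\det B$, so $x_j^TB^{-1}x_j\le r/(k_1+1-r)$. Since $X^TX=I$, we have $B^{-1}=I+\sum_{j\notin S}B^{-1/2}x_jx_j^TB^{-1/2}$. Hence
\[
\|B^{-1}\|\le1+\frac{r(N-k_1)}{k_1+1-r}=\frac1q.
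\]
So $\smin(P_SX)\ge\sqrt q$, and the active choice is at least as good.
\end{proof}

\section{Counterexamples}
\label{app:counter}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Take $N=4$, $r=k_1=2$ and $k_2=1$. For $\kappa\ge1$, let
\[
U=\frac1{\sqrt6}\begin{pmatrix}2&0&1&1\\0&2&1&-1\end{pmatrix}^T,\qquad
\X=U\diag(\kappa,1),\qquad
w_m=\diag(1/\kappa,1)\,\Sigma_m^{1/2}\omega_m.
\]
Here the $\omega_m$ are independent and uniform on the circle of radius $\sqrt2$, and $\Sigma_m$ has eigenvalues in $[0.57,0.59]$.

The assumptions of \cite{KB} hold, with constants independent of $\kappa$ and of the $\Sigma_m$. Indeed, every unit marginal of $w_m$ has the law of $\sqrt{2t}\cos\varphi$, with $\varphi$ uniform and $t\le0.59$. So $c_1$ is absolute, and $\sg{w_m}<1$ because $\E e^{2t\cos^2\varphi}\le e^{t+t^2/4}<2$. Their singular value and incoherence assumptions follow from $\|\X w_m\|^2\le1.18$, from $0.57>9/16$, and from Hoeffding's inequality.

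Set $\sigma_Z=\sqrt q/(48\sqrt2)$ and $\epsilon=\nu=\sigma_Z/\kappa$. Both regimes apply, and Theorem 4.2 of \cite{KB} allows $s=1$. The law of the data does not depend on $\kappa$, while $\epsilon\to0$ as $\kappa\to\infty$. It is therefore enough to show that the output converges in probability to a plane other than $\mathrm{span}(U)$ as all block sizes tend to infinity. For this we may take $\kappa=1$.

We have $\smin(P_SU)=2/\sqrt6$ for $S=\{1,2\}$, and $\smin(P_SU)\le\sqrt2/\sqrt6$ for every other pair. By \eqref{eq:lip}, also with $X$ and $U$ exchanged, the active set is $\{1,2\}$ whenever $\sin\theta(X,U)\le\delta_*$.

\medskip\noindent(a) Let $\Sigma_m=0.58I$, reuse readings, and make any fixed positive number of updates. By Appendix \ref{app:main}, with probability tending to one, all iterates stay within $\delta_*$ of $U$ and the last update satisfies \eqref{eq:FT}. So $\|F-T\|\to0$, while $\smin(T)\ge\frac12$ by \eqref{eq:Tstar}. The vector $v_m$ is an invertible linear image of $(y_{1m},y_{2m})$. Hence $T$ spans the same plane as the first two columns of $\E yy^T=0.58UU^T+\sigma_Z^2I$. This plane is not $\mathrm{span}(U)$, because $(1,0,0,0)^T\notin\mathrm{span}(U)$.

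\medskip\noindent(b) Assume (R) and take $s=1$. For the initial columns let $\Sigma_m=\diag(0.59,0.57)$. Then the initial estimate converges to $U$ up to column signs, which do not affect the output plane. By continuity we may compute the limit at $X=U$, where $T_0=U$ and $KK^T=\frac32I$.

On block $J_i$ let
\[
\Sigma_m=\begin{pmatrix}0.58&h_i\\h_i&0.58\end{pmatrix},
\]
where $h_i$ cycles through $-h,0,h$ and $h=0.01$. Put $g=0.58+\frac32\sigma_Z^2$. Steps 1 and 2 of Lemma \ref{lem:update} do not use (E). They give $\max_i\|F^{(i)}-T_i\|\to0$, where by \eqref{eq:T}
\[
T_i=U-\tfrac32\sigma_Z^2\,UG_i^{-1},\qquad G_i=\begin{pmatrix}g&h_i\\h_i&g\end{pmatrix}.
\]
By the law of large numbers, $R/\sqrt{LM}\to\sqrt g\,I$. Since $\sg{v_m}\le2$, the tail bound used in Step 3 shows that the coherence is at most $(24/g+o(1))\log M<48\log M$, with probability tending to one. So \textsc{SmoothQR} adds no noise, and the output converges to the span of the entrywise median of the three values of $T_i$.

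The first column of $\sqrt6\,UG_i^{-1}$ and its entrywise median are
\[
\Big(\frac{2g}{g^2-h_i^2},\ \frac{-2h_i}{g^2-h_i^2},\ \frac1{g+h_i},\ \frac1{g-h_i}\Big)
\qquad\text{and}\qquad
\Big(\frac{2g}{g^2-h^2},\ 0,\ \frac1g,\ \frac1g\Big).
\]
Every $x\in\mathrm{span}(U)$ satisfies $x_1+x_2=2x_3$, and the median does not. So the limiting plane is not $\mathrm{span}(U)$.
\end{proof}

\end{document}
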